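# EXACT CONVEX QUADRATIC PROGRAMMING IN $\tilde{\mathcal O}(n^{1.5}\log\varphi)$ INEXACT PATH-FOLLOWING ITERATIONS, INDEPENDENTLY OF THE QUADRATIC WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Monteiro, and O'Neal gave an inexact infeasible path-following algorithm for convex quadratic programming (CQP) with Hessian $VE^2V^T$, where $V\in\Re^{n\times l}$ and $E$ is positive diagonal. From a sufficiently large starting point, it finds an $\epsilon$-solution in $\mathcal O(n^2\log(1/\epsilon))$ outer iterations. We show that restarts remove the dependence on $\epsilon$ and also lower the power of $n$. For a solvable problem whose constraint matrix $A$ has full row rank, our algorithm finds an exact primal-dual solution in $\mathcal O(n^{1.5}\log^2N\,\log(N\varphi))$ outer iterations. Here $N=n+l$, and $\varphi$ is a given upper bound on their condition number, which depends only on $A$ and $V$. The bound is thus independent of the right-hand side, the linear cost, and the weights $E$. An outer iteration advances several disjoint subproblems, together no larger than the original problem, and takes $\mathcal O(\varphi\log(N\varphi))$ preconditioned conjugate gradient iterations. The restarts require $\mathcal O(n\log^2N)$ additional exact eliminations. All results are for exact real arithmetic with square roots.

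**Key words.** convex quadratic programming, infeasible interior-point methods, inexact search directions, maximum weight basis preconditioner, finite termination

**AMS subject classifications.** 65F10, 90C20, 90C51, 90C60

## 1. Introduction

In this paper we develop a restarted primal-dual infeasible path-following (PDIPF) algorithm that computes its search directions with an iterative linear solver and ends at an exact solution of the CQP problem

$$\min_x\left\{\tfrac12x^TVE^2V^Tx+c^Tx:\ Ax=b,\ x\ge0\right\}.\tag{1}$$

Here $A\in\Re^{m\times n}$, $V\in\Re^{n\times l}$, and $E$ is a positive diagonal matrix. We put $N:=n+l$ and

$$\tilde A:=\begin{pmatrix}A&0\\V^T&I\end{pmatrix},\qquad \varphi_{\tilde A}:=\max\{\|B^{-1}\tilde A\|_F:\ B\text{ is a basis of }\tilde A\}.\tag{2}$$

Lu, Monteiro, and O'Neal [11] obtain search directions for (1) from an *augmented normal equation* (ANE) built from $\tilde A$. With a maximum weight basis (MWB) preconditioner, the conjugate gradient (CG) method needs $\mathcal O(\varphi_{\tilde A}\log(n\varphi_{\tilde A}))$ *inner* iterations per direction, whatever $b$, $c$, and $E$ are [11, Theorem 3.5]. Their bound on the number of *outer* iterations is $\mathcal O(n^2\log(1/\epsilon))$, provided that the starting point dominates a solution [11, Theorem 2.2].

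We make the outer bound uniform too. Given $\varphi\ge\varphi_{\tilde A}$, our algorithm solves a solvable problem (1) exactly in $\mathcal O(n^{1.5}\log^2N\log(N\varphi))$ outer iterations (Theorem 2.5). It needs no starting point, and it retains the inner bound. If $\tilde A$ is totally unimodular and $l\le n$, the outer bound is $\mathcal O(n^{1.5}\log^3n)$, which is of lower order than the bound of [11] even for fixed $\epsilon$. In exchange, we use a narrow neighborhood and $\mathcal O(n\log^2N)$ exact eliminations. We also count simultaneous steps on disjoint subproblems as one iteration, since together they form one block diagonal ANE of order at most $m+l$.

Smaller powers of $n$ than in [11] are known for approximate solutions. The factor multiplying $\log(1/\epsilon)$ is $n^{1.5}$ for an inexact infeasible arc-search method for linear programming (LP) [9], and $n$ for an infeasible LP method with exact directions [14]. It is $\sqrt n$ for an inexact feasible CQP method [6] and for homogeneous self-dual methods [18]. The usual rounding of such a solution to an exact one needs an accuracy that depends on all the data.

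Bounds independent of $b$ and $c$ go back to Tardos [15]. For LP, the interior-point method of Vavasis and Ye [16] takes $\mathcal O(n^{3.5}\log(\bar\chi_A+n))$ iterations, where $\bar\chi_A$ is the analogue of $\varphi_A$ for the operator norm. Dadush, Huiberts, Natura, and Végh [3] improved this to $\mathcal O(n^{2.5}\log n\log(\bar\chi^*_A+n))$, where $\bar\chi_A^*$ is the infimum of $\b\chi$ over column scalings. Dadush, Natura, and Végh [4] solve an LP problem exactly with $\mathcal O(mn)$ calls to an approximate solver.

For strictly convex quadratic objectives, Granot and Skorin-Kapov [7] obtained a bound that still depends on the quadratic coefficients. Végh [17] removed this dependence for separable network flow problems. The closest result to ours is due to Cui, Li, and Miao [2], who remove it for separable CQP with any integer constraint matrix. Their operation count is polynomial in the dimensions and in the encoding length of that matrix. Independence of the weights is therefore known for integer matrices. Our contribution is an iteration bound with this independence, valid for real $A$ and $V$, in which the power of $n$ is only $1.5$.

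The algorithm stores only upper bounds on the entries of one solution $(x^*,s^*)$. A short PDIPF run at a primal scale and a dual scale certifies, for each $i$, that $x_i^*$ lies below the first scale or that $s_i^*$ lies below the second. The difficulty is the number of relevant pairs of scales. Both $x^*$ and $s^*$ may exhibit many magnitudes, and each weight converts primal scales into dual ones. We handle all ratios of the two scales in one round, by a binary recursion whose subproblems on each level are disjoint. The weights then affect only the depth of the recursion, and $\mathcal O(n)$ rounds suffice.

Several ingredients come from earlier work. The ANE, the correction on a basis, and the analysis of the preconditioner are from [11, 12], and the failure test in subsection 2.1 is of the kind used in [10]. Separating variables by scale is the idea behind [4, 15, 16]. Lemma 4.1 is a circuit proximity argument in the manner of [4, 8]. Shrinking upper bounds on a solution is familiar from Chubanov's method [1], and recursion on complementary minors from Fujishige's decomposition algorithm [5].

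Section 2 presents the algorithm and the main theorem. Section 3 treats the inner iterations and an application to network flows. The results of section 2 are proved in section 4, and section 5 contains final remarks.

### 1.1. Terminology and notation

The symbols $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_\infty$, and $\|\cdot\|_F$ denote the Euclidean (or operator), 1-, maximum, and Frobenius norms. The phrase "within $\delta$" refers to the maximum norm. We write $e$ for the vector of ones and $X,S,\Delta X,\tilde D$ for the diagonal matrices of $x,s,\Delta x,\tilde d$.

Let $\mathcal I:=\{1,\dots,n\}$ and $\mathcal J:=\{n+1,\dots,N\}$. The diagonal entries of $E$ are $E_j$, $j\in\mathcal J$. For a vector $u$ indexed by a subset of $\mathcal I\cup\mathcal J$, we let $u_{\mathcal F}$ consist of its entries with index in $\mathcal F$. We assume $n\ge2$ and $m+l\ge1$. Arithmetic operations, comparisons, and square roots are exact.

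## 2. Outer iteration framework

Subsection 2.1 gives the basic inexact algorithm. Subsection 2.2 shows how one run of it yields bounds on a solution and how those bounds lead to smaller problems. Subsection 2.3 assembles the restarted algorithm. As in [11], we make two assumptions.

*Assumption* 1. The rows of $A$ are linearly independent.

*Assumption* 2. Problem (1) has an optimal solution.

We are given $\varphi\ge\varphi_{\tilde A}$, and we set

$$\beta:=10^{-3},\qquad K:=20N^2\varphi,\qquad \bar k:=\lceil\log_2(N^2+1)\rceil,\qquad G:=K^{40\bar k}.$$

### 2.1. An inexact PDIPF algorithm

The optimality conditions of (1) are

$$Ax=b,\quad A^Ty+s+Vz=c,\quad z=-E^2V^Tx,\quad x,s\ge0,\quad Xs=0.\tag{3}$$

We need a form of these conditions that survives the removal of variables.

**Definition 1.** A *system* $\mathcal P$ consists of an index set $\mathcal C\subseteq\mathcal I\cup\mathcal J$, a subspace $\mathcal L\subseteq\Re^{\mathcal C}$, a translate $\mathcal U$ of $\mathcal L$, a translate $\mathcal V$ of $\mathcal L^\perp$, and weights $E_j>0$ for $j\in\mathcal C\cap\mathcal J$. For a pair $w=(u,v)\in\Re^{\mathcal C}\times\Re^{\mathcal C}$, we write

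$$x:=u_{\mathcal I},\qquad s:=v_{\mathcal I},\qquad r_V(w):=Eu_{\mathcal J}+E^{-1}v_{\mathcal J}.$$

The pair is *balanced* if $r_V(w)=0$. It is *complementary* if, in addition, $x,s\ge0$ and $Xs=0$. A *solution* is a complementary pair in $\mathcal U\times\mathcal V$. A *near-solution* is a complementary pair within $1$ of $\mathcal U\times\mathcal V$.

The *original system* has $\mathcal U=\{u:\tilde Au=(b,0)\}$ and $\mathcal V=(c,0)+\operatorname{range}\tilde A^T$. Its solutions correspond to those of (3) through $u=(x,-V^Tx)$ and $v=(s,-z)$.

Write $\mathcal L=\ker M$, where $M$ has full row rank. A basis $\mathcal B$ of $M$, with complement $\mathcal N$, gives a *tableau* $H=M_{\mathcal B}^{-1}M_{\mathcal N}$ and descriptions

$$\mathcal U=\{u:u_{\mathcal B}+Hu_{\mathcal N}=b'\},\qquad \mathcal V=\{v:v_{\mathcal N}-H^Tv_{\mathcal B}=c'\}.\tag{4}$$

We consider only systems for which

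$$\|H\|_F\le\varphi\quad\text{for every tableau }H.\tag{5}$$

The original system is one of them. All these notions are symmetric under the exchange of $(u,\mathcal L,\mathcal U,E)$ with $(v,\mathcal L^\perp,\mathcal V,E^{-1})$. Every $w\in\mathcal L\times\mathcal L^\perp$ satisfies

$$x^Ts=-u_{\mathcal J}^Tv_{\mathcal J}\ge-\|r_V(w)\|^2/4.\tag{6}$$

For a positive diagonal matrix $\tilde D$, the spaces $\tilde D^{-1}\mathcal L$ and $\tilde D\mathcal L^\perp$ are orthogonal complements. Hence $\mathcal U\times\mathcal V$ contains exactly one balanced pair with any prescribed value of $x+s$. The one with $x+s=0$ is the *reference pair* $w^{\mathcal P}$. We put $\rho(\mathcal P):=\|x^{\mathcal P}\|_\infty$, with $\rho(\mathcal P)=0$ if $\mathcal C\cap\mathcal I=\emptyset$.

Given $\mu>0$ and a pair $w$ with $x,s>0$, let $\tilde d_i:=(x_i/s_i)^{1/2}$ on $\mathcal I$ and $\tilde d_j:=1/E_j$ on $\mathcal J$. Define

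$$F(\Delta w):=\frac{\tilde D^{-1}\Delta u+\tilde D\Delta v}{\sqrt\mu},\qquad \|\Delta w\|_w:=\frac{\|((\tilde D^{-1}\Delta u)_{\mathcal I},(\tilde D\Delta v)_{\mathcal I})\|}{\sqrt\mu}.$$

The right-hand sides of the centering and affine scaling equations are

$$f^c:=\left((\mu XS)^{-1/2}(\mu e-Xs),\,-r_V(w)/\sqrt\mu\right),\qquad f^a:=\left(-(XS/\mu)^{1/2}e,\,0\right).$$

**Inexact PDIPF algorithm.**

1. **Start:** Take a system with $\mathcal C\cap\mathcal I\neq\emptyset$, a balanced pair $\tilde w\in\mathcal U\times\mathcal V$, a positive $\xi\ge\|(\tilde x,\tilde s)\|_\infty$, and $\epsilon\in(0,1)$. Form $w^0$ from $\tilde w$ by replacing both $\tilde x$ and $\tilde s$ with $\xi e$. Set $w:=w^0$ and $\mu:=\mu_0:=\xi^2$.
2. **While** $\mu>\epsilon\mu_0$, with $\eta:=\mu/\mu_0$, **do**
   - (a) If $\|(x,s)\|_1>4n\xi$, stop with failure.
   - (b) Compute $\Delta w^c\in\mathcal L\times\mathcal L^\perp$ and $\Delta w^a\in-\eta(w^0-\tilde w)+\mathcal L\times\mathcal L^\perp$ such that $\|F(\Delta w^c)-f^c\|$ and $\|F(\Delta w^a)-f^a\|$ are at most $\beta/10$.
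   - (c) Let $\alpha:=20\beta/\|\Delta w^a\|_w$. Set $w\leftarrow w+\Delta w^c+\alpha\Delta w^a$ and $\mu\leftarrow(1-\alpha)\mu$.

The next result is auxiliary. Its iteration bound has the order known for feasible methods, and we prove it because we need this particular form.

**Proposition 2.1.** *Every step has $\alpha\le0.03$, and every iterate satisfies $x,s>0$ and*

$$w-\eta(w^0-\tilde w)\in\mathcal U\times\mathcal V,\qquad \left\|\left(Xs/\mu-e,\ r_V(w)/\sqrt\mu\right)\right\|\le\beta.\tag{7}$$

*The algorithm stops within $\mathcal O(\sqrt n\,(1+\log(1/\epsilon)))$ iterations. It does not fail if the system has a solution with $\|(x,s)\|_\infty\le\xi$.*

### 2.2. Probes and subsystems

The following procedure uses one run to locate every near-solution of a system in one of its two coordinates at each index.

**Probe of a system $\mathcal P$.**

1. Compute $w^{\mathcal P}$. If $\mathcal C\cap\mathcal I=\emptyset$, put $w:=w^{\mathcal P}$ and go to step 4.
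2. If $\rho(\mathcal P)+3K>G^7$, fail. Otherwise translate $\mathcal U$, $\mathcal V$, and $w^{\mathcal P}$ by adding $3K$ to every coordinate in $\mathcal I$. Call the results the *shifted system* and $\tilde w$.
3. Run the inexact PDIPF algorithm on the shifted system with $\xi=G^7$ and $\epsilon=K^6/G^{14}$. Fail if it fails, and otherwise let $w$ be its last iterate.
4. Return the pair $(\hat u,\hat v)$ obtained from $w$ by setting its coordinates in $\mathcal I$ to zero, together with the sets

$$\mathcal F_u:=\{i:x_i<s_i\}\cup\{j:E_j\ge1\},\qquad \mathcal F_v:=\{i:x_i\ge s_i\}\cup\{j:E_j\le1\},$$

where $i$ ranges over $\mathcal C\cap\mathcal I$ and $j$ over $\mathcal C\cap\mathcal J$.

**Lemma 2.2.** *Let $w^\star$ be any near-solution of $\mathcal P$, and let $\tau:=\|(x^\star,s^\star)\|_\infty$.*

- (a) *We have $\rho(\mathcal P)\le K(1+\tau)$.*
- (b) *The probe succeeds if $\tau\le G^3$, or if $\rho(\mathcal P)\le2K$, or if $\mathcal C\subseteq\mathcal I$ and $\rho(\mathcal P)\le2G$.*
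- (c) *Whenever the probe succeeds, $\hat u$ is within $K^5$ of $u^\star$ on $\mathcal F_u$, and $\hat v$ is within $K^5$ of $v^\star$ on $\mathcal F_v$.*

We use two operations on systems. For $\delta,\gamma>0$, the *scaled system* $\mathcal P/(\delta,\gamma)$ has affine spaces $\mathcal U/\delta$ and $\mathcal V/\gamma$ and weights $E_j\sqrt{\delta/\gamma}$. If $(u,v)$ is complementary for $\mathcal P$, then $(u/\delta,v/\gamma)$ is complementary for the scaled system.

To *fix $u$ at $\hat u$ on $\mathcal F$*, choose a basis with as many indices outside $\mathcal F$ as possible, breaking ties by index. Then $H_{ij}=0$ for $i\in\mathcal B\cap\mathcal F$ and $j\in\mathcal N\setminus\mathcal F$. Keep the equations in (4) whose indices lie outside $\mathcal F$, and substitute $\hat u_{\mathcal F}$ for $u_{\mathcal F}$. The result is a system on $\mathcal C\setminus\mathcal F$. *Fixing $v$* is the symmetric operation.

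Relative to a pair $w^*$, a system has *accuracy* $(\delta,\gamma)$ if $u^*_{\mathcal C}$ is within $\delta$ of $\mathcal U$ and $v^*_{\mathcal C}$ is within $\gamma$ of $\mathcal V$.

**Lemma 2.3.** *Fixing preserves* (5). *If a system has accuracy $(\delta,\gamma)$ and $\hat u$ is within $\delta$ of $u^*$ on $\mathcal F$, then fixing $u$ at $\hat u$ on $\mathcal F$ gives accuracy $(K\delta,\gamma)$. The symmetric statement holds for $v$.*

Let $\zeta$ be the largest of $1$ and the numbers $E_j^{2}$, $E_j^{-2}$ of a system. The next lemma supplies our initial bounds.

**Lemma 2.4.** (a) *A system has a solution if $\mathcal U\times\mathcal V$ contains a pair with $x\ge0$ and $s>0$.*

(b) *If a system has a solution and $\tilde w\in\mathcal U\times\mathcal V$ is balanced, then some solution satisfies $\|(x,s)\|_\infty\le3\varphi^2\zeta^2\|(\tilde x,\tilde s)\|$.*

### 2.3. The restarted algorithm

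The algorithm keeps bounds $\bar x\ge x^*$ and $\bar s\ge s^*$ for one unknown solution $w^*$. An index $i\in\mathcal I$ is *open* if $\bar x_i\bar s_i>0$. Bounds *recorded* during a round take effect only when the round ends.

**Partition algorithm.**

1. **Start:** Take a system $\mathcal P_0$ that has a solution. Set all $\bar x_i$ and $\bar s_i$ to $1+3\varphi^2\zeta^2\|(x^{\mathcal P_0},s^{\mathcal P_0})\|$.
2. **While** some index is open, perform the following *round*.
   - (a) Form $\mathcal P$ from $\mathcal P_0$ by fixing $u$ at $0$ on $\{i:\bar x_i=0\}$ and $v$ at $0$ on $\{i:\bar s_i=0<\bar x_i\}$.
   - (b) If $\rho(\mathcal P)=0$, probe $\mathcal P$. Record $x_i^*\le0$ on $\mathcal F_u\cap\mathcal I$ and $s_i^*\le0$ on $\mathcal F_v\cap\mathcal I$.
   - (c) Otherwise call Split$(\mathcal P,0,0,\Lambda)$, where $\Lambda$ consists of the ratios $\bar x_i/\bar s_j$ for open $i,j$ and of the numbers $E_j^{-2}$ of $\mathcal P$.
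   - (d) Replace each bound by the least of its old and recorded values.
3. Return $\mathcal Z_x:=\{i:\bar x_i=0\}$ and $\mathcal Z_s:=\{i:\bar s_i=0<\bar x_i\}$.

To describe Split, consider a system $\mathcal P$ of accuracy $(\delta,\gamma)$ and a ratio $\lambda>0$. Put

$$t_{\min}:=\max\{\delta/\lambda,\gamma\},\qquad \theta_i:=\min\{\bar x_i/\lambda,\bar s_i\}\quad(i\in\mathcal C\cap\mathcal I).$$

For positive $t\ge t_{\min}$, form a system $\mathcal P_t$ in three steps. First fix $u$ at $0$ on the indices with $\theta_i\le t$ and $\bar x_i<\lambda\bar s_i$. Then fix $v$ at $0$ on the other indices with $\theta_i\le t$. Finally scale by $(K\lambda t,Kt)$.

The number $\psi(t):=t\rho(\mathcal P_t)/(2K)$ depends on $t$ only through the set $\{i:\theta_i>t\}$. If $t_{\min}=0$, we let $\psi(0)$ be its value for small positive $t$. We call $t$ *quiet* if $\psi(t)\le t$.

We now define a quiet value $t_0$. If $t_{\min}$ is quiet, let $t_0:=t_{\min}$. Otherwise sort $t_{\min}$ and the numbers $\theta_i>t_{\min}$. The largest of them is quiet because $\psi$ vanishes there. Bisection therefore finds consecutive values $t'<t''$ such that $t''$ is quiet and $t'$ is not; this needs no monotonicity. Put $t_0:=\min\{t'',\psi(t')\}$. Since $\psi$ is constant on $[t',t'')$,

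$$t_0>t',\qquad t_0\text{ is quiet},\qquad\text{no }t\in[t',t_0)\text{ is quiet}.\tag{8}$$

**Procedure Split$(\mathcal P,\delta,\gamma,\Lambda)$.**

1. If $\mathcal P$ has no index in $\mathcal I$, return.
2. If $\Lambda=\emptyset$, the call is a *leaf*. Put
$$\delta':=\max\{\delta,\ \min_{u\in\mathcal U}\|u\|/G\},\qquad \gamma':=\max\{\gamma,\ \min_{v\in\mathcal V}\|v\|/G\}.$$
Probe $\mathcal P/(\delta',\gamma')$, using $1$ in place of a zero divisor. Record $x_i^*\le K^5\delta'$ on $\mathcal F_u$ and $s_i^*\le K^5\gamma'$ on $\mathcal F_v$, and return.
3. Otherwise the call is *internal*. Let $\lambda\in\Lambda$ be a median of $\Lambda$, and compute $t_0$.
4. Probe $\mathcal P_t$ for $t:=\max\{t_{\min},t_0/G\}$. If this fails, reset $t:=t_0$ and probe $\mathcal P_t$.
5. Undo the scaling of $(\hat u,\hat v)$. Add to $\mathcal F_u$ and $\mathcal F_v$ the indices at which $u$ and $v$, respectively, were fixed in forming $\mathcal P_t$, with estimates $0$. Record $x_i^*\le K^6\lambda t$ on $\mathcal F_u\cap\mathcal I$ and $s_i^*\le K^6t$ on $\mathcal F_v\cap\mathcal I$.
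6. Make two recursive calls.
   - The *upper call* receives $\mathcal P$ with $u$ fixed at $\hat u$ on $\mathcal F_u$, accuracy $(K^7\lambda t,\gamma)$, and the members of $\Lambda$ above $\lambda$.
   - The *lower call* receives $\mathcal P$ with $v$ fixed at $\hat v$ on $\mathcal F_v$, accuracy $(\delta,K^7t)$, and the members of $\Lambda$ below $\lambda$.

A partition need not determine a solution, so we apply the partition algorithm three times.

**Restarted PDIPF algorithm.**

1. Apply the partition algorithm to the original system to get $\mathcal Z_x$ and $\mathcal Z_s$. Fix $u$ at $0$ on $\mathcal Z_x$ and $v$ at $0$ on $\mathcal Z_s$. Let $(u_{\mathcal J},v_{\mathcal J})$ be the reference pair of the remaining system.
2. In the original system, fix $u$ at $0$ on $\mathcal Z_x$ and at $u_{\mathcal J}$ on $\mathcal J$. This gives spaces $\mathcal U'$ and $\mathcal V'$ on $\mathcal Z_s$. Translate $\mathcal V'$ so that it contains $(K^i)_{i\in\mathcal Z_s}$, and apply the partition algorithm to get $\mathcal Z_x'$ and $\mathcal Z_s'$. Let $u_{\mathcal Z_s}$ be the point of $\mathcal U'$ that vanishes on $\mathcal Z_x'$.
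3. Obtain $v_{\mathcal Z_x}$ by the symmetric procedure, and return $(u,v)$.

We count the work as follows. If the matrix of an internal call is $M$, then its upper and lower calls have $\operatorname{rank}M_{\mathcal C\setminus\mathcal F_u}$ and $\operatorname{rank}M-\operatorname{rank}M_{\mathcal F_v}$ rows. Since $\mathcal C\setminus\mathcal F_u\subseteq\mathcal F_v$, the calls at any one depth have disjoint index sets and at most $m+l$ rows in all. We execute these calls side by side.

An *outer iteration* is one PDIPF iteration in every running probe, and an *inner iteration* is one CG iteration in each of them. An *elimination*, counted in the same way, is the computation of a tableau or the exact solution of a linear system.

**Theorem 2.5.** *Suppose that Assumptions* 1 *and* 2 *hold and that $\varphi\ge\varphi_{\tilde A}$. Then the restarted PDIPF algorithm finds an exact solution of* (3) *in*

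$$\mathcal O\left(n^{1.5}\log^2N\,\log(N\varphi)\right)$$

*outer iterations and $\mathcal O(n\log^2N)$ additional eliminations. Each outer iteration needs one MWB preconditioner and $\mathcal O(\varphi\log(N\varphi))$ inner iterations. The implied constants are absolute.*

## 3. Computing the search directions with an iterative solver

In this section we implement step 2(b) of the inexact PDIPF algorithm by the construction of [11], written in tableau form. We then specialize to network flows.

The MWB is found by scanning the columns of $M$ in nonincreasing order of $\tilde d$ and keeping each column that is independent of those already kept. For this basis, $H_{ij}\ne0$ implies $\tilde d_j\le\tilde d_i$. Thus $\hat H:=\tilde D_{\mathcal B}^{-1}H\tilde D_{\mathcal N}$ satisfies $\|\hat H\|\le\|H\|_F\le\varphi$; compare [12]. For a right-hand side $f$, the preconditioned ANE is

$$(I+\hat H\hat H^T)\,q=f_{\mathcal B}+\hat Hf_{\mathcal N}.\tag{9}$$

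**Proposition 3.1.** *At an iterate that passes the test in step* 2(a), *the CG method applied to* (9) *from $q=0$ yields both directions in $\mathcal O(\varphi\log(N\varphi))$ iterations.*

*Proof.* Given any $q$, put

$$h_{\mathcal B}:=q,\quad h_{\mathcal N}:=\hat H^Tq,\quad g_{\mathcal N}:=f_{\mathcal N}-h_{\mathcal N},\quad g_{\mathcal B}:=-\hat Hg_{\mathcal N}.$$

Then $\Delta w:=\sqrt\mu\,(\tilde Dg,\tilde D^{-1}h)$ lies in $\mathcal L\times\mathcal L^\perp$, and $\|F(\Delta w)-f\|$ is the norm of the residual of (9).

For $\Delta w^c$, take $f=f^c$. For $\Delta w^a$, take $f=f^a+\eta F(w^0-\tilde w)$ and subtract $\eta(w^0-\tilde w)$ from the result. The pair $w^0-\tilde w$ vanishes on $\mathcal J$ and has entries in $[0,2\xi]$. By (7) and the test,

$$\eta\|F(w^0-\tilde w)\|\le\frac{2\eta\xi\|(x,s)\|_1}{\mu\sqrt{1-\beta}}\le9n.$$

In both cases the initial residual is therefore $\mathcal O(n\varphi)$. The matrix in (9) has condition number $\kappa\le1+\varphi^2$. After $j$ CG iterations, the residual norm is at most $2\sqrt\kappa\,(1-2/(\sqrt\kappa+1))^j$ times its initial value [11, (44) and Table 3.1]. The result follows. ∎

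The concluding section of [11] asks whether methods of this kind are efficient for flows with quadratic costs. The next bound compares with the $\mathcal O(n^4\log n)$ bound of [17], which holds in the stricter rational model of computation.

**Corollary 3.2.** *Let $A$ be a node-arc incidence matrix with redundant rows removed, and let $V$ consist of distinct columns of the identity matrix. If* (1) *is solvable, then it can be solved exactly with $\mathcal O(n^{3.5}\log^3n)$ arithmetic operations, comparisons, and square roots.*

*Proof.* Here $N\le2n$, and $\ker\tilde A$ is the circulation space of a digraph obtained by subdividing the arcs with quadratic cost. We may therefore take $\varphi=N$. Fixing $u$ deletes arcs and fixing $v$ contracts them. So each system can be stored as a digraph together with one point of $\mathcal U$ and one of $\mathcal V$.

Bases are spanning forests, found in $\mathcal O(n\log n)$ operations. A product with $H$ or $H^T$ takes $\mathcal O(n)$ operations. Since CG terminates exactly within $N$ iterations, any equation (9) can be solved in $\mathcal O(n^2)$ operations. This covers the search directions, the reference pairs, and the least-norm points. Fixing variables and recovering the final solution need only forest computations, and sorting $\Lambda$ costs $\mathcal O(n^2\log n)$ in each of the $\mathcal O(n)$ rounds. Theorem 2.5 now gives the bound. ∎

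## 4. Technical results

Subsection 4.1 proves Proposition 2.1, subsection 4.2 proves Lemmas 2.2–2.4, and subsection 4.3 proves Theorem 2.5.

### 4.1. Proof of Proposition 2.1

The initial pair satisfies (7). Suppose that $w$ does. Put $\Delta w:=\Delta w^c+\alpha\Delta w^a$ and $p:=F(\Delta w)-f^c-\alpha f^a$, and mark updated quantities by $+$. The inclusion in (7) is preserved by construction.

By orthogonality, $\|\Delta w^c\|_w\le\|F(\Delta w^c)\|\le1.2\beta$. Also $\|\Delta w^a\|_w\ge\|F(\Delta w^a)_{\mathcal I}\|/\sqrt2\ge0.7$. Hence

$$\alpha\le0.03,\qquad \|p\|\le0.103\beta,\qquad 18\beta\le\|\Delta w\|_w\le22\beta.\tag{10}$$

Each ratio $|\Delta x_i|/x_i$ and $|\Delta s_i|/s_i$ is at most $22\beta/\sqrt{1-\beta}<1$, so $x^+,s^+>0$. Moreover,

$$X^+s^+-\mu^+e=-\alpha(Xs-\mu e)+(\mu XS)^{1/2}p_{\mathcal I}+\Delta X\Delta s,\qquad r_V(w^+)=\sqrt\mu\,p_{\mathcal J}.$$

Since $\|\Delta X\Delta s\|\le\mu\|\Delta w\|_w^2/2\le0.242\beta\mu$, the new value of the norm in (7) is at most $(0.03+0.104+0.242)\beta/0.97<\beta$.

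We next count the iterations. We have $\|F(\Delta w)_{\mathcal I}\|\le2\beta+\alpha\sqrt{(1+\beta)n}$. Therefore (10) gives

$$-\frac{\Delta x^T\Delta s}{\mu}=\frac{\|\Delta w\|_w^2-\|F(\Delta w)_{\mathcal I}\|^2}{2}\ge158\beta^2-2n\alpha^2.\tag{11}$$

Define $\Phi(w):=[(x^0-\tilde x)^Ts+(s^0-\tilde s)^Tx]/\mu_0$. It lies in $[0,8n]$ at every iterate that passes the test. The pair $\Delta w+\alpha\eta(w^0-\tilde w)$ belongs to $\mathcal L\times\mathcal L^\perp$, and its residual $r_V$ has norm at most $2\beta\sqrt\mu$. Applying (6) to this pair gives

$$\Delta x^T\Delta s/\mu+\alpha\,[\Phi(w^+)-\Phi(w)]+4n\alpha^2\ge-\beta^2.$$

Together with (11), this yields

$$157\beta^2/\alpha\le\Phi(w^+)-\Phi(w)+6n\alpha.$$

Suppose that the $k$th iterate passes the test and has $\mu>\epsilon\mu_0$. The sum $\sigma$ of the first $k$ step lengths is then at most $\ln(1/\epsilon)$. Summing the last inequality and using the Cauchy–Schwarz inequality, we get

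$$k^2\le\Big(\sum\alpha\Big)\Big(\sum\alpha^{-1}\Big)\le\frac{\sigma(8n+6n\sigma)}{157\beta^2}.$$

This proves the iteration bound.

Finally, let $w^*$ be a solution with $\|(x^*,s^*)\|_\infty\le\xi$. The pair $w-\eta w^0-(1-\eta)w^*$ lies in $\mathcal L\times\mathcal L^\perp$ and has residual $r_V(w)$. Apply (6) to it, and use $x^Ts^*+s^Tx^*\ge0$ and $x^{*T}s^*=0$. This gives

$$\eta\xi\|(x,s)\|_1\le x^Ts+[\eta^2+2\eta(1-\eta)]\,n\xi^2+\beta^2\mu/4\le4n\mu.$$

Since $\mu=\eta\xi^2$, the test is always passed. ∎

### 4.2. Proofs of Lemmas 2.2–2.4

*Proof of Lemma* 2.3. The new subspace is $\ker M_{\mathcal C\setminus\mathcal F}$. Every column basis of $M_{\mathcal C\setminus\mathcal F}$ extends to a basis of $M$. Each new tableau is thus a submatrix of an old one, which proves (5).

The new $\mathcal V$ is the coordinate projection of the old one, so $\gamma$ is unchanged. Take $u\in\mathcal U$ within $\delta$ of $u^*$. Replacing $u_{\mathcal F}$ by $\hat u_{\mathcal F}$ changes each retained equation by at most $2N\varphi\delta$. Absorbing these changes in the basic variables gives a point of the new $\mathcal U$ within $(1+2N\varphi)\delta\le K\delta$ of $u^*$. ∎

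*Proof of Lemma* 2.4. (a) Let $v'\in\mathcal V$ have $s'>0$. The function $v'^Tu+\|Eu_{\mathcal J}\|^2/2$ is coercive on the nonempty polyhedron $\{u\in\mathcal U:x\ge0\}$. A minimizer and its multipliers give a solution.

(b) Choose a solution $w$ for which $(x,s)$ has minimal support. No nonzero vector of $\mathcal L$ is supported inside the support of $x$, since moving along it or its negative would create another zero. The same holds for $\mathcal L^\perp$ and $s$. So the columns in the support of $x$ are independent, and those outside the support of $s$ are spanning. Some basis $\mathcal B$ therefore contains the support of $x$ and avoids that of $s$.

Let $\tilde d$ equal $1$ on $\mathcal I$ and $1/E_j$ on $\mathcal J$. Put $g:=\tilde D^{-1}(u-\tilde u)$ and $h:=\tilde D(v-\tilde v)$. Let $p$ agree with $g$ on $\mathcal N$ and with $h$ on $\mathcal B$, and let $q:=g+h-p$. By (4), $q=Tp$ for a skew-symmetric matrix $T$ with $\|T\|=\|\tilde D_{\mathcal B}^{-1}H\tilde D_{\mathcal N}\|\le\varphi\zeta$.

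The choice of $\mathcal B$ gives $\|p_{\mathcal I}\|\le\|(\tilde x,\tilde s)\|$. Both pairs are balanced, so $q_{\mathcal J}=-p_{\mathcal J}$. Thus $\|p_{\mathcal J}\|^2=-p_{\mathcal J}^TT_{\mathcal J\mathcal I}p_{\mathcal I}$, and hence $\|p_{\mathcal J}\|\le\varphi\zeta\|p_{\mathcal I}\|$. It follows that $\|q\|\le2\varphi^2\zeta^2\|p_{\mathcal I}\|$. Each nonzero entry of $(x,s)$ is an entry of $q$ plus an entry of $(\tilde x,\tilde s)$, which proves (b). ∎

An *elementary vector* of a subspace is a nonzero member with minimal support. We use the conformal decomposition theorem [13]: every $g\in\mathcal L$ is a sum of at most $N$ elementary vectors, whose nonzero entries have the signs of the corresponding entries of $g$.

If $p$ is elementary and $p_i\ne0$, then the rest of its support extends to a basis not containing $i$. The vector $-p_{\mathcal B}/p_i$ is a column of the tableau of that basis. By (5), any two nonzero entries of $p$ therefore differ in magnitude by a factor of at most $\varphi$.

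**Lemma 4.1.** *Let $\omega>0$ and $\nu\ge0$. Suppose that $g$ is within $\omega$ of $\mathcal L$, that $h$ is within $\omega$ of $\mathcal L^\perp$, and that $g_jh_j\le\nu$ for every $j$. Then*

$$|g_i|\ge K\omega\quad\Longrightarrow\quad|h_i|\le K\omega+K\nu/|g_i|.$$

*The same holds with $g$ and $h$ exchanged.*

*Proof.* Take $g'\in\mathcal L$ within $\omega$ of $g$, so that $|g_i'|\ge|g_i|/2$. A conformal decomposition of $g'$ contains a vector $p$ with $|p_i|\ge|g_i|/(2N)$. On the support of $p$,

$$|g_j'|\ge|p_j|\ge|p_i|/\varphi\ge2\omega.$$

Hence $0<p_j/g_j\le2$ there, and so $p_jh_j\le2\nu$ for every $j$. Since $p\in\mathcal L$, we also have $|p^Th|\le\omega\|p\|_1\le N\varphi\omega|p_i|$. These two facts give $|p_ih_i|\le N\varphi\omega|p_i|+2N\nu$. Therefore $|h_i|\le N\varphi\omega+4N^2\nu/|g_i|$. The last assertion follows by symmetry. ∎

*Proof of Lemma* 2.2. (a) Let $w^\circ\in\mathcal U\times\mathcal V$ be the balanced pair with $x^\circ+s^\circ=x^\star+s^\star$. The pair $(g,h):=w^\circ-w^\star$ has $g_jh_j\le0$ for all $j$, and $|g_i|=|h_i|$ on $\mathcal I$. Lemma 4.1 with $\omega=1$ and $\nu=0$ gives

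$$\|(x^\circ,s^\circ)-(x^\star,s^\star)\|_\infty\le K.\tag{12}$$

Applying (6) to $w^\circ-w^{\mathcal P}$ gives $\|x^\circ-x^{\mathcal P}\|\le\|x^\star+s^\star\|\le\sqrt n\,\tau$. Thus $\rho(\mathcal P)\le K+\tau+\sqrt n\,\tau\le K(1+\tau)$.

(b) We may assume $\mathcal C\cap\mathcal I\ne\emptyset$. In all three cases $\rho(\mathcal P)+3K\le G^7$, by (a) in the first case. By Proposition 2.1, it suffices to find a solution of the shifted system with $\|(x,s)\|_\infty\le G^7$.

In the first case shift $w^\circ$, and in the second shift $w^{\mathcal P}$. This gives a balanced pair $w'$ in the shifted spaces for which all entries of $(x',s')$ lie in $[1,2G^3]$. Lemma 2.4(a) provides a solution $w$. Applying (6) to $w-w'$ gives

$$\|(x,s)\|_1\le x'^Ts+s'^Tx\le x'^Ts'\le4nG^6\le G^7.$$

In the third case, (12) and Lemma 2.4(a) again show that the shifted system has a solution. Now $\zeta=1$, so Lemma 2.4(b) provides one with entries at most $3\varphi^2\sqrt{2n}\,(2G+3K)\le G^7$.

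(c) Let $w$ be the pair used in step 4 of the probe, and put $(g,h):=w-w^\star$. If a run took place, its final parameter satisfies $0.97K^6\le\mu\le K^6$, and $\eta\|w^0-\tilde w\|_\infty\le2\mu/\xi\le1$. In every case, then, $(g,h)$ is within $4K$ of $\mathcal L\times\mathcal L^\perp$, and $\|r_V(w)\|\le K^3$.

On $\mathcal I$ we have $g_ih_i\le x_is_i\le2K^6$. On $\mathcal J$ we have $g_jh_j\le r_V(w)_j^2/4\le2K^6$. Lemma 4.1 therefore gives

$$|g_i|\ge K^3/2\quad\Longrightarrow\quad|h_i|\le4K^2+4K^4\le5K^4.\tag{13}$$

Let $i\in\mathcal F_v\cap\mathcal I$. By (7), $x_i\ge K^3/2$ and $s_i\le2K^3$. If $s_i^\star>0$, then $g_i=x_i$, and (13) gives $s_i^\star\le5K^4+2K^3\le K^5$.

Let $j\in\mathcal F_v\cap\mathcal J$. Since $E_j\le1$, we have $|h_j|\le|g_j|+K^3$. This bound, or else (13), gives $|h_j|\le K^5$. The argument for $\mathcal F_u$ is symmetric. ∎

### 4.3. Number of rounds—Proof of Theorem 2.5

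Consider one application of the partition algorithm. By Lemma 2.4(b), some solution $w^*$ of $\mathcal P_0$ satisfies the initial bounds. We fix this solution and measure accuracy relative to it.

**Lemma 4.2.** *Each call of Split has its stated accuracy, and every recorded bound holds for $w^*$. Only the first probe in step* 4 *of Split can fail.*

*Proof.* Assume that the bounds are valid when a round starts. The system formed in step 2(a) has accuracy $(0,0)$ by Lemma 2.3.

If $\rho(\mathcal P)=0$, its probe succeeds by Lemma 2.2(b). For every $\omega>0$, the pair $w^{\mathcal P}+\omega(w^*-w^{\mathcal P})$ is a solution of $\mathcal P$. Letting $\omega\to\infty$ in Lemma 2.2(c) justifies the zero bounds.

Suppose that $\rho(\mathcal P)>0$. This means that no balanced pair in $\mathcal U\times\mathcal V$ has $x=s=0$, a property unaffected by scaling. So $\psi(0)>0$ and $t_0>0$ in the first call. Every later call has $t_{\min}>0$.

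Consider an internal call with correct accuracy. By Lemma 2.3, the restriction of $(u^*/(K\lambda t),v^*/(Kt))$ is a near-solution of $\mathcal P_t$. Since $t_0$ is quiet, $\rho(\mathcal P_{t_0})\le2K$, so a probe at $t_0$ succeeds. Lemma 2.2(c) shows that the unscaled estimates have errors at most $K^6\lambda t$ on $\mathcal F_u$ and $K^6t$ on $\mathcal F_v$. The indices added in step 5 obey the same bounds because $\theta_i\le t$. Lemma 2.3 now gives the accuracies in step 6.

An index $j\in\mathcal J$ enters the upper call only if $E_j^{-2}>\lambda$, and the lower call only if $E_j^{-2}<\lambda$. Thus $E_j^{-2}$ belongs to the list of every call containing $j$. In particular, a leaf has no index in $\mathcal J$.

At a leaf, let $a$ and $a'$ be the least-norm points of the two scaled affine spaces. Their norms are at most $G$, and the reference pair is $(a-a',a'-a)$. So the probe succeeds by Lemma 2.2(b), and Lemma 2.2(c) justifies the positive bounds. If $\delta'=0$, then $\mathcal U$ is a subspace containing $u^*_{\mathcal C}$. In that case Lemma 2.2(c) applies with $u^*$ replaced by any positive multiple, so $x^*=0$ on $\mathcal F_u$. The case $\gamma'=0$ is symmetric. ∎

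We measure progress on a logarithmic scale from which the gaps between the magnitudes occurring in $(x^*,s^*)$ have been removed. For $\delta>0$, let $\pi_x(\delta)$ be the total length of the set

$$(-\infty,\log_G\delta]\ \cap\bigcup_{i:\,x_i^*>0}[\log_Gx_i^*-2,\ \log_Gx_i^*],$$

and let $\pi_x(0):=-\infty$. This function is nondecreasing and satisfies

$$\pi_x(G^a\delta)\le\pi_x(\delta)+a\quad(a\ge0),\qquad \pi_x(x_i^*/G^a)=\pi_x(x_i^*)-a\quad(0\le a\le2,\ x_i^*>0).\tag{14}$$

Define $\pi_s$ from $s^*$ in the same way, and put $\pi(\delta,\gamma):=\pi_x(\delta)+\pi_s(\gamma)$. The potential at the start of a round is

$$\Pi:=\max\{\pi(\bar x_i,\bar s_i):\ i\text{ is open}\}.$$

The supports of $x^*$ and $s^*$ are disjoint, so $0\le\Pi\le2n$. Let $\vartheta:=\log_GK=1/(40\bar k)$. The first call has depth $0$ and $|\Lambda|\le N^2$, and each recursive call receives at most half of the list. Every internal call thus has depth less than $\bar k$.

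**Lemma 4.3.** *The final value of $t$ in an internal call of depth $k$ satisfies*

$$\pi(\lambda t,t)\le\Pi-1+14k\vartheta.$$

*Proof.* We use induction on $k$. Put $\tau_i:=\max\{x_i^*/\lambda,s_i^*\}$. There are three cases.

*The first probe succeeds and $t=t_{\min}$.* Since $t>0$, this is not the first call. If $t=\delta/\lambda$, then $\delta=K^7\lambda_1t_1$ for an ancestor with ratio $\lambda_1<\lambda$ and final value $t_1$. If $t=\gamma$, then $\gamma=K^7t_1$ for an ancestor with $\lambda_1>\lambda$. Either way,

$$(\lambda t,t)\le K^7(\lambda_1t_1,t_1).$$

The claim follows from (14) and the induction hypothesis.

*The first probe succeeds and $t=t_0/G>t_{\min}$.* By Lemma 2.2(a), each positive $\hat t\ge t_{\min}$ that is not quiet admits an index $i$ with $\theta_i>\hat t$ and $\tau_i>\hat t$. Letting $\hat t\uparrow t_0$ and using (8), we find $i$ with $\theta_i\ge t_0$ and $\tau_i\ge t_0$. Suppose that $x_i^*\ge\lambda t_0$. Then

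$$\pi_x(\lambda t)\le\pi_x(x_i^*/G)\le\pi_x(\bar x_i)-1,\qquad \pi_s(t)\le\pi_s(\bar s_i).$$

Hence $\pi(\lambda t,t)\le\Pi-1$. The alternative $s_i^*\ge t_0$ is symmetric.

*The first probe fails.* Now $t=t_0$, and the failed probe used a value of at least $t/G$. By Lemma 2.2(b), some $i$ has $\theta_i>t/G$ and $\tau_i>G^2t$. Suppose that $x_i^*>G^2\lambda t$. Then

$$\pi_x(\lambda t)\le\pi_x(\bar x_i)-2,\qquad \pi_s(t)\le\pi_s(G\bar s_i)\le\pi_s(\bar s_i)+1.$$

Again $\pi(\lambda t,t)\le\Pi-1$, and the alternative is symmetric. ∎

Let $\bar x^+$ and $\bar s^+$ denote the bounds at the end of the round. In a round that calls Split, each open index reaches exactly one leaf.

**Lemma 4.4.** *If $i$ and $j$ reach the same leaf, then $\pi(\bar x_j^+,\bar s_i^+)\le\Pi+6\vartheta$.*

*Proof.* If $\bar x_j\le\bar x_i$ or $\bar s_i\le\bar s_j$, the claim follows from monotonicity. Otherwise the ratio $\lambda^\circ:=\bar x_i/\bar s_j$ satisfies

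$$\bar x_i/\bar s_i<\lambda^\circ<\bar x_j/\bar s_j.$$

This ratio is in the initial list, whereas the list of the leaf is empty. Consider the ancestor at which it leaves the lists on the path to the leaf, and let $\lambda$ and $t$ be the values used there.

Suppose that the path takes the lower call, so that $\lambda\le\lambda^\circ$. Then $j\in\mathcal F_u$ although $\bar x_j>\lambda\bar s_j$. Hence $j$ was not fixed in forming $\mathcal P_t$, and $t<\theta_j\le\bar s_j$. The recorded bound gives $\bar x_j^+\le K^6\lambda t\le K^6\bar x_i$. Therefore $(\bar x_j^+,\bar s_i^+)\le(K^6\bar x_i,\bar s_i)$.

Suppose that the path takes the upper call, so that $\lambda\ge\lambda^\circ$. Then $i\in\mathcal F_v$ although $\bar x_i<\lambda\bar s_i$. Hence $t<\theta_i\le\bar x_i/\lambda\le\bar s_j$. Therefore $(\bar x_j^+,\bar s_i^+)\le(\bar x_j,K^6\bar s_j)$.

In both cases (14) completes the proof. ∎

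**Lemma 4.5.** *After a round, every index $i$ that was open satisfies $\pi(\bar x_i^+,\bar s_i^+)\le\Pi-1/2$.*

*Proof.* If step 2(b) is executed, no index stays open and the left-hand side is $-\infty$. Otherwise consider the leaf containing $i$. We treat the case $i\in\mathcal F_u$, the other being symmetric. Then $\bar x_i^+\le K^5\delta'$, and we may assume $\delta'>0$.

Suppose that $\delta'=\delta$. Then $\delta=K^7\lambda t$ for an ancestor that sent $i$ to its upper call. That ancestor recorded $s_i^*\le K^6t$. By (14) and Lemma 4.3,

$$\pi(\bar x_i^+,\bar s_i^+)\le\pi(\lambda t,t)+18\vartheta\le\Pi-1+(14\bar k+4)\vartheta\le\Pi-\tfrac12.$$

Suppose that $\delta'>\delta$, and let $j$ maximize $x_j^*$ over the leaf. Then

$$G\delta'=\min_{u\in\mathcal U}\|u\|\le\sqrt n\,(x_j^*+\delta').$$

Since $G\ge2\sqrt n$, we get $x_j^*>0$ and $\delta'\le Kx_j^*/G$. By (14) and Lemma 4.4,

$$\pi(\bar x_i^+,\bar s_i^+)\le\pi(K^6x_j^*/G,\bar s_i^+)\le\pi(\bar x_j^+,\bar s_i^+)-1+6\vartheta\le\Pi-1+12\vartheta\le\Pi-\tfrac12.\qquad∎$$

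*Proof of Theorem* 2.5. By Lemma 4.5, the partition algorithm performs at most $4n+1$ rounds. By Lemma 4.2, its output satisfies $x^*_{\mathcal Z_x}=0$ and $s^*_{\mathcal Z_s}=0$.

We first check that the restarted algorithm returns a solution. The system on $\mathcal J$ formed in step 1 has accuracy $(0,0)$, and its affine spaces contain exactly one balanced pair. That pair is therefore $(u^*_{\mathcal J},v^*_{\mathcal J})$.

In step 2, $u$ is thus fixed at its values in $u^*$. The discarded equations of $\mathcal U$ involve only fixed variables and hold at those values. So $\mathcal U'$ consists exactly of the completions of those values to points of $\mathcal U$. It contains $x^*_{\mathcal Z_s}\ge0$, and the modified system has a solution by Lemma 2.4(a). The second partition therefore satisfies $u'_{\mathcal Z_x'}=0$ and $v'_{\mathcal Z_s'}=0$ for some solution $(u',v')$ of that system.

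We claim that $u'$ is the only point of $\mathcal U'$ vanishing on $\mathcal Z_x'$. Otherwise the direction space of $\mathcal U'$ has an elementary vector $p$ supported in $\mathcal Z_s'$, and

$$\sum_iK^ip_i=p^Tv'=0.$$

This is impossible: since $K>N\varphi$, the last nonzero term exceeds the sum of the others in magnitude.

Step 2 hence produces $u\in\mathcal U$ with $x\ge0$, $x_{\mathcal Z_x}=0$, and $u_{\mathcal J}=u_{\mathcal J}^*$. By symmetry, step 3 produces $v\in\mathcal V$ with $s\ge0$, $s_{\mathcal Z_s}=0$, and $v_{\mathcal J}=v_{\mathcal J}^*$. The pair $(u,v)$ is a solution, and one more elimination recovers $y$ in (3).

It remains to count the work. There are $\mathcal O(n)$ rounds in all, each with at most $\bar k+1=\mathcal O(\log N)$ levels. Each call makes at most two probes. By Proposition 2.1, a level takes

$$\mathcal O(\sqrt n\log G)=\mathcal O\left(\sqrt n\,\log N\log(N\varphi)\right)$$

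outer iterations, whether or not its first probes succeed. The bisection evaluates $\psi$ at $\mathcal O(\log N)$ points per call, so a level needs $\mathcal O(\log N)$ eliminations. Multiplying gives the two stated bounds. All systems involved satisfy (5), so the inner bound follows from Proposition 3.1. ∎

## 5. Concluding remarks

We have shown that the condition number that controls the inner iterations in [11] also controls the number of outer iterations needed for an exact solution. Apart from setting the initial bounds, whose size does not matter, the weights enter the restart scheme through the list $\Lambda$. They do not appear in the potential, which is why the number of rounds is linear in $n$.

The bound $\varphi$ need not be known. One can try $\varphi=N,N^2,N^4,\dots$, allowing $4n+1$ rounds per partition and abandoning a trial if a step fails or its output violates (3). The iteration bound of Proposition 2.1 does not use (5), and the values of $\log\varphi$ grow geometrically. So the outer bound holds with $\varphi_{\tilde A}$ in place of $\varphi$, while the number of eliminations is multiplied by the number of trials. If $\varphi$ is known to be valid, an abandoned trial shows that Assumption 2 fails.

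Several questions remain open. Our analysis assumes exact real arithmetic, and we make no claim about the bit lengths of intermediate numbers. The constants were chosen for ease of proof and are far too large for an implementation. We do not know whether the factor $\log^2N$ can be removed, or whether the number of rounds can be made nearly linear in $m+l$ when this is much smaller than $n$.
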